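# R-estimators in GARCH models under minimal conditions: asymptotics, unbounded scores and bootstrapping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Mukherjee studied rank-based estimators of GARCH parameters for bounded scores, smooth positive error densities and errors with more than two moments. For a class of scores that includes the Wilcoxon and the unbounded van der Waerden score, we show that their central sequence is uniformly asymptotically linear, with a normal limit, if and only if two integrals appearing in the limiting covariance are finite. The density need not be continuous, bounded or positive. For every bounded monotone score two moments suffice, and a power version of the estimator works with any positive moment. The resulting limit theorem corrects the covariance matrix given earlier. We also settle the open problem of the validity of the weighted bootstrap. It is consistent for scale-free parameters, it fails in general for the whole parameter, and an explicit correction repairs it. The results hold for the GJR model as well.

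*Keywords:* R-estimation, Asymptotic linearity, Maximal function, Weighted bootstrap.

*JEL classification:* C13, C14, C22.

## 1 Introduction

### 1.1 Rank-based estimation of volatility

Let $X_1,\dots,X_n$ be observed from the strictly stationary GARCH$(p,q)$ model

$$X_t=\sigma_t\epsilon_t,\qquad \sigma_t^2=\omega_0+\sum_{i=1}^p\alpha_{0i}X_{t-i}^2+\sum_{j=1}^q\beta_{0j}\sigma_{t-j}^2,\tag{1.1}$$

where $p\ge1$ and the errors are i.i.d. with distribution function $F$.

The Gaussian quasi-maximum likelihood estimator (QMLE) needs $E\epsilon_t^4<\infty$ to converge at rate $\sqrt n$. M-estimators keep this rate under heavier tails, up to the scale of the parameter; see Berkes and Horváth (2004), Francq et al. (2011), Francq and Zakoïan (2013) and Fan et al. (2014). Their weighted bootstrap is justified in Mukherjee (2020) and Hallin et al. (2023).

The theory for ranks is less complete. Andrews (2012) ranks the logarithms of squared residuals. Liu and Mukherjee (2019), henceforth LM, rank the residuals themselves. Both papers assume a bounded score and a smooth density, and LM also assume $E|\epsilon_t|^{2+\delta}<\infty$. The van der Waerden (vdW) score, which LM's simulations favour, is therefore not covered. LM also require a discretized root-$n$ starting value for a target that depends on $F$, and they leave the validity of their bootstrap open. Statement numbers below refer to the arXiv version of LM.

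This paper makes three contributions.

1. We prove asymptotic normality for unbounded scores and rough densities, without the extra $\delta$ in the moment condition. Every case allowed by LM's assumptions is included.
2. For Wilcoxon, vdW and similar scores, we prove that our conditions are necessary for the underlying linear expansion.
3. We find the limit of LM's bootstrap, determine exactly when it is consistent, and correct it.

In linear regression, asymptotic linearity with unbounded scores is classically obtained from contiguity and finite Fisher information (Jurečková, 1969). Here the information may be infinite. We use instead a pairing of the residuals that exchange ranks, together with the Hardy–Littlewood maximal inequality.

### 1.2 A motivating example

LM's expansion has to be corrected before it can be extended. Multiplying $\omega$ and all the $\alpha_i$ by $c$ multiplies every fitted variance by $c$, and so changes no rank. In the notation of Section 2, with $r=1$, this gives the exact identity

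$$s'\hat{\mathbf R}_n(S_c\theta_\varphi)=c^{-1}\sqrt n\,\{1-c^{-1/2}\ell_n(\theta_\varphi)\}.$$

Take $c=1+n^{-1/2}$. Since $\ell_n(\theta_\varphi)\to1$ in probability,

$$s'\{\hat{\mathbf R}_n(\theta_\varphi+n^{-1/2}s)-\hat{\mathbf R}_n(\theta_\varphi)\}\to 1/2 .$$

The slope $(1+\rho)J/2$ in LM's Proposition 2.1 would give $(1+\rho)/2$, because $s'Js=1$. That slope is therefore incorrect whenever $\rho>0$, for example with the Wilcoxon score. The correct slope has an additional term of rank one.

### 1.3 Outline of the paper

Section 2 defines the estimators and states their limit theory. Section 3 treats the bootstrap, Section 4 treats the GJR model, and Section 5 concludes. The main proofs are in the Appendix.

## 2 R-estimators for the GARCH model

*Notation.* A dot denotes a derivative and a prime denotes transposition. Sums over $t$ run from $1$ to $n$, and $C$ is a generic constant. As in LM, $u_P(1)$ denotes a function of $b$ whose supremum over each bounded set is $o_P(1)$. Estimators may be defined arbitrarily on events of vanishing probability.

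### 2.1 The central sequence

Let $\Theta=\{\theta=(\omega,\alpha',\beta')'\in(0,\infty)^{1+p+q}:\sum_j\beta_j<1\}$. Put $c_0(\theta)=\omega/(1-\sum_j\beta_j)$, and define $c_j(\theta)$ for $j\geq 1$ by $\sum_{j\ge1}c_j(\theta)z^j=\sum_i\alpha_iz^i/(1-\sum_j\beta_jz^j)$. The variance function and its observable version are

$$v_t(\theta)=c_0(\theta)+\sum_{j\ge1}c_j(\theta)X_{t-j}^2,\qquad \hat v_t(\theta)=c_0(\theta)+\sum_{j=1}^{t-1}c_j(\theta)X_{t-j}^2 .$$

Write $w_t(\theta)=\dot v_t(\theta)/v_t(\theta)$, and define $\hat w_t(\theta)$ from $\hat v_t$ in the same way. Let $S_c$ be the diagonal matrix that multiplies $\omega$ and $\alpha$ by $c$, and let $s(\theta)=(\omega,\alpha',0')'$. Then

$$v_t(S_c\theta)=c\,v_t(\theta),\qquad s(\theta)'w_t(\theta)=1,\tag{2.1}$$

and the same identities hold with hats.

Fix $r\in(0,1]$ and write $x^{\langle r\rangle}=\operatorname{sign}(x)|x|^r$. Let $e_t(\theta)=\{X_t/\hat v_t^{1/2}(\theta)\}^{\langle r\rangle}$, and let $\hat R_t(\theta)$ be its rank, with ties broken by time index. For a nondecreasing right-continuous score $\varphi:(0,1)\to\mathbb R$, define

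$$\hat{\mathbf R}_n(\theta)=n^{-1/2}\sum_t\hat w_t(\theta)\Big\{1-e_t(\theta)\,\varphi\Big(\frac{\hat R_t(\theta)}{n+1}\Big)\Big\}.\tag{2.2}$$

The case $r=1$ is LM's central sequence. The use of a power to lower the moment requirement is borrowed from the quasi-likelihood estimators of Francq et al. (2011) and Francq and Zakoïan (2013).

### 2.2 One-step estimators and their limit distributions

Call $\varphi$ *regular* if it has a continuous positive derivative and

$$u\dot\varphi(u)\le Cv\dot\varphi(v),\quad u\dot\varphi(1-u)\le Cv\dot\varphi(1-v)\qquad\text{for } u,v\in(0,\tfrac12],\ u\le2v .\tag{2.3}$$

Every score in this paper is regular or bounded.

**Assumption (A1).**

(i) $\theta_0\in\Theta$, and $\{X_t\}$ is a stationary, ergodic, nonanticipative solution of (1.1). Moreover $E|X_t|^a<\infty$ for some $a>0$, and $E\{w_t(\theta_0)w_t(\theta_0)'\}$ is nonsingular.

(ii) $F$ is continuous, $0<F(0)<1$, $E|\epsilon_t|^{2r}<\infty$, and $c_\varphi^{r/2}:=E\{\epsilon_t^{\langle r\rangle}\varphi(F(\epsilon_t))\}>0$.

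The fractional moment of $X_t$ follows from stationarity and (ii) (Berkes et al., 2003, Lemma 2.3). Nonsingularity holds when the two lag polynomials are coprime (Francq and Zakoïan, 2004, proof of Theorem 2.2). The last inequality in (ii) holds for every nonconstant score with $\int\varphi=0$.

The target of estimation is $\theta_\varphi=S_{c_\varphi}\theta_0$. We write $w_t$, $\dot w_t$ and $s$ for values at $\theta_\varphi$, and set

$$m=Ew_t,\qquad J=Ew_tw_t',\qquad h_t=J^{-1}w_t-s .$$

By (2.1), $Js=m$ and $s'm=1$. Hence $Eh_t=0$, $m'h_t=0$ and $Eh_th_t'=J^{-1}-ss'$.

Let $\eta_t=(\epsilon_t/\sqrt{c_\varphi})^{\langle r\rangle}$. Denote its distribution function by $G$, its quantile function by $Q$, and its density, if there is one, by $g$. Put $U_t=G(\eta_t)$ and $\psi_t=\eta_t\varphi(U_t)$, so that $E\psi_t=1$. The two integrals that govern the problem are

$$\sigma_\varphi^2=\int_0^1Q^2\varphi^2\,du-1,\qquad \rho=\int_0^1Q^2\,g(Q)\,d\varphi .$$

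**Assumption (A2).** One of the following holds.

(a) The score is regular, $G$ has a density, $\sigma_\varphi^2<\infty$ and $\rho<\infty$.

(b) The score is bounded, $G$ has a positive density, and $x^2g(x)$ is bounded and continuous on $\mathbb R$, with value $0$ at $0$.

LM's conditions on the score and the density imply (b). Under (A2), the variable

$$\chi_t=\int_0^1Q(u)\{1(U_t\le u)-u\}\,d\varphi(u)$$

has mean zero and finite variance, by Fact 4 of the Appendix. We put $\zeta_t=\psi_t-1+\chi_t$ and $\nu_\varphi^2=E\zeta_t^2$. This $\zeta_t$ is the classical influence function of an L-statistic.

**Proposition 2.1.** *Under (A1) and (A2),*

$$\hat{\mathbf R}_n(\theta_\varphi+n^{-1/2}b)=-n^{-1/2}\sum_t\{w_t(\psi_t-1)+m\chi_t\}+\Gamma b+u_P(1),\tag{2.4}$$

*where $\Gamma=\frac r2\{J+\rho(J-mm')\}$.*

The term in $\chi_t$ corresponds to LM's $\mathbf Q_n$, but it enters with the opposite sign.

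To construct an estimator, we need a starting value that is correct only up to scale.

**Assumption (A3).** An estimator $\tilde\theta_n=S_c\theta_0+O_P(n^{-1/2})$ is available, for some unknown $c>0$.

For example, Berkes and Horváth (2004, Theorem 1.2 and Example 2.3) provide one under any positive error moment, when the lag polynomials are coprime and $P(\epsilon_t^2\le x)=o(x^\mu)$ as $x\downarrow0$ for some $\mu>0$.

We first adjust the scale of $\tilde\theta_n$. Set

$$\ell_n(\theta)=\frac1n\sum_te_t(\theta)\varphi\Big(\frac{\hat R_t(\theta)}{n+1}\Big),\qquad \bar\theta_n=S_{\ell_n(\tilde\theta_n)^{2/r}}\,\tilde\theta_n .$$

Let $\hat m$ and $\hat J$ be the sample means of $\hat w_t(\bar\theta_n)$ and $\hat w_t(\bar\theta_n)\hat w_t(\bar\theta_n)'$. Let $b_1=(1,0,\dots,0)'$. Put $\hat\Gamma=\frac r2\{\hat J+\hat\rho(\hat J-\hat m\hat m')\}$, where $\hat\rho$ solves the linear equation

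$$b_1'\hat\Gamma b_1=b_1'\{\hat{\mathbf R}_n(\bar\theta_n+n^{-1/2}b_1)-\hat{\mathbf R}_n(\bar\theta_n)\}.$$

This is LM's finite-difference device, applied to the corrected slope. The one-step estimator is

$$\hat\theta_{n\varphi}=\bar\theta_n-n^{-1/2}\hat\Gamma^{-1}\hat{\mathbf R}_n(\bar\theta_n).\tag{2.5}$$

**Theorem 2.1.** *Under (A1)–(A3),*

$$\sqrt n(\hat\theta_{n\varphi}-\theta_\varphi)=\frac2{r\sqrt n}\sum_t\Big\{\frac{\psi_t-1}{1+\rho}\,h_t+\zeta_t\,s\Big\}+o_P(1).\tag{2.6}$$

*The limit law is $\mathcal N(0,\Omega)$, where*

$$\Omega=\tau^2(J^{-1}-ss')+\frac{4\nu_\varphi^2}{r^2}\,ss',\qquad \tau^2=\frac{4\sigma_\varphi^2}{r^2(1+\rho)^2}.$$

*Under (A1) and (A2) alone, (2.6) holds for every sequence $\theta_n=\theta_\varphi+O_P(n^{-1/2})$ with $\hat{\mathbf R}_n(\theta_n)=o_P(1)$.*

For regular scores, nothing in (A2)(a) can be dropped from Proposition 2.1.

**Theorem 2.2.** *Let (A1) hold and let $\varphi$ be regular. The following are equivalent.*

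*(i) $G$ has a density, $\sigma_\varphi^2<\infty$ and $\rho<\infty$.*

*(ii) $\hat{\mathbf R}_n(\theta_\varphi)$ has a normal limit law, and $\hat{\mathbf R}_n(\theta_\varphi+n^{-1/2}b)=\hat{\mathbf R}_n(\theta_\varphi)+\Gamma_1b+u_P(1)$ for some matrix $\Gamma_1$.*

*(iii) $\sup_{\|b\|\le1}\|\hat{\mathbf R}_n(\theta_\varphi+n^{-1/2}b)\|=O_P(1)$.*

### 2.3 Estimating the scale factor

Suppose now that $\theta_0$ is identified by $E\epsilon_t^2=1$. LM estimate $c_\varphi$ by matching the model variance to $n^{-1}\sum_tX_t^2$, and the expansion in their Theorem 2.2 omits the error of this step. Root-$n$ consistency of their estimator would imply that of $n^{-1}\sum_tX_t^2$. The latter fails when $X_t$ has tail index between two and four (Mikosch and Stărică, 2000).

We use the residual variance instead, as in Berkes and Horváth (2004, Section 2) and Francq et al. (2011):

$$\hat c_n^{-1}=\frac1n\sum_t\frac{X_t^2}{\hat v_t(\hat\theta_{n\varphi})},\qquad\hat\theta_n=S_{1/\hat c_n}\hat\theta_{n\varphi}.$$

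**Theorem 2.3.** *Let (A1)–(A3) hold and let $E\epsilon_t^2=1$. Then*

$$\sqrt n(\hat\theta_n-\theta_0)=S_{1/c_\varphi}\,n^{-1/2}\sum_t\Big\{\frac{2(\psi_t-1)}{r(1+\rho)}\,h_t+(\epsilon_t^2-1)s\Big\}+o_P(1).\tag{2.7}$$

*Thus $\hat\theta_n$ is consistent, and it is root-$n$ consistent if and only if $E\epsilon_t^4<\infty$. In that case the limit is centred normal with covariance*

$$\Omega_0=\tau^2(J_0^{-1}-s_0s_0')+(E\epsilon_t^4-1)s_0s_0',$$

*where $J_0=E\{w_t(\theta_0)w_t(\theta_0)'\}$ and $s_0=s(\theta_0)$.*

Scale-free parameters, such as $\beta_j$ and $\alpha_i/\omega$, are unaffected by the rescaling and need no fourth moment. This separation of scale and shape is familiar from Drost and Klaassen (1997) and Fan et al. (2014).

### 2.4 Examples of scores

If $\varphi$ is regular and $F$ has density $f$, then $\rho$ is a constant multiple of $\int|x|^{1+r}f(x)^2\dot\varphi(F(x))\,dx$.

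**Example 1** (sign). The score $\operatorname{sign}(u-1/2)$, taken right-continuous, falls under (A2)(b). For $r=1$, two moments suffice.

**Example 2** (Wilcoxon). The score $u-1/2$ is regular. Under (A1), the necessary and sufficient condition is $\int|x|^{1+r}f(x)^2dx<\infty$. For $r=1$ it holds for every bounded density with finite variance. For $r<1/2$ it holds for Cauchy errors.

**Example 3** (vdW). The score $\Phi^{-1}$ is regular, because $u\dot\varphi(u)\asymp\{\log(1/u)\}^{-1/2}$ on $(0,1/2]$. The necessary and sufficient conditions are

$$E|\epsilon_t|^{2r}\log^+|\epsilon_t|<\infty,\qquad\int\frac{|x|^{1+r}f(x)^2}{\dot\Phi(\Phi^{-1}(F(x)))}\,dx<\infty .$$

To obtain the first, note that $\varphi(u)^2\sim2\log(1/u)$ as $u\to0$. For necessity use $|Q(u)|\le Cu^{-1/2}$. For sufficiency, separate the cases $|Q(u)|\ge u^{-1/4}$ and $|Q(u)|<u^{-1/4}$. The other tail is treated in the same way.

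Both conditions hold for normal, logistic, double exponential and $t(d)$ errors with $d>2r$. The second fails for uniform errors.

### 2.5 Efficiency relative to the QMLE

When $E\epsilon_t^4<\infty$, the QMLE has limiting covariance $(E\epsilon_t^4-1)J_0^{-1}$. This exceeds $\Omega_0$ by $(E\epsilon_t^4-1-\tau^2)(J_0^{-1}-s_0s_0')$, so a single number decides the comparison.

Take $r=1$ and the vdW score. For normal errors, $\sigma_\varphi^2=2$, $\rho=1$ and $\nu_\varphi^2=1/2$. Hence $\Omega=\Omega_0=2J_0^{-1}$, which is the covariance of the maximum likelihood estimator. This confirms LM's numerical finding for normal errors.

LM also read their simulations as a Chernoff–Savage phenomenon, but uniform dominance does not hold. Let $f(x)=|x|e^{-x^2}$, one of the densities at which the QMLE is efficient (Francq and Zakoïan, 2006). Then $E\epsilon_t^4-1=1$. Write $\psi_t=\psi(\epsilon_t)$. Integration by parts and the Cauchy–Schwarz inequality give

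$$1+\rho=E\{\epsilon_t\dot\psi(\epsilon_t)\}=2\operatorname{Cov}(\epsilon_t^2,\psi_t)<2\sigma_\varphi .$$

The inequality is strict because $\Phi^{-1}\circ F$ is not linear. Thus $\tau^2>1$, and the QMLE is the better estimator at this density.

## 3 The weighted bootstrap

**Assumption (A4).** The weights $W_t=W_{nt}\ge0$ are exchangeable, independent of the process, and sum to $n$. Also $\sup_nEW_{n1}^k<\infty$ for every $k$, and $n^{-1}\sum_t(W_t-1)^2\to\varsigma^2>0$ in probability.

LM's multinomial, exponential and uniform schemes satisfy (A4), with $\varsigma^2=1$, $1$ and $1/12$ respectively.

Their bootstrap sequence $\hat{\mathbf R}_n^*$ multiplies the $t$-th summand of (2.2) by $W_t$ and leaves the ranks unweighted. Put

$$\hat\theta_{n\varphi}^*=\hat\theta_{n\varphi}-n^{-1/2}\hat\Gamma^{-1}\hat{\mathbf R}_n^*(\hat\theta_{n\varphi}).$$

The proof below applies equally to any sequence $\theta_\varphi+O_P(n^{-1/2})$ at which $\hat{\mathbf R}_n^*$ is $o_P(1)$.

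We define two further replicates. Let $e_{(k)}$ and $\hat R_t$ be the ordered residuals and the ranks at $\hat\theta_{n\varphi}$. The corrected replicate for $\theta_\varphi$ is

$$\hat\theta_{n\varphi}^\dagger=\hat\theta_{n\varphi}^*+\frac{2s(\hat\theta_{n\varphi})}{rn}\sum_t(W_t-1)\hat\chi_t,\qquad \hat\chi_t=-\sum_{k<\hat R_t}e_{(k)}\Big\{\varphi\Big(\frac{k+1}{n+1}\Big)-\varphi\Big(\frac k{n+1}\Big)\Big\}.$$

The replicate for $\theta_0$ is $\hat\theta_n^*=S_{1/c_n^*}\hat\theta_{n\varphi}^*$, where $1/c_n^*=n^{-1}\sum_tW_tX_t^2/\hat v_t(\hat\theta_{n\varphi}^*)$.

**Theorem 3.1.** *Under (A1)–(A4), the following weak limits hold in probability, conditionally on the data.*

*(i) $\varsigma^{-1}\sqrt n(\hat\theta_{n\varphi}^*-\hat\theta_{n\varphi})\to\mathcal N\big(0,\ \Omega+4r^{-2}(\sigma_\varphi^2-\nu_\varphi^2)ss'\big)$.*

*(ii) $\varsigma^{-1}\sqrt n(\hat\theta_{n\varphi}^\dagger-\hat\theta_{n\varphi})\to\mathcal N(0,\Omega)$.*

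*(iii) If $E\epsilon_t^2=1$ and $E\epsilon_t^4<\infty$, then $\varsigma^{-1}\sqrt n(\hat\theta_n^*-\hat\theta_n)\to\mathcal N(0,\Omega_0)$.*

The gradient of a smooth scale-free parameter is orthogonal to $s$, so the uncorrected bootstrap is consistent for every such parameter. It is consistent for the whole of $\theta_\varphi$ if and only if $\sigma_\varphi^2=\nu_\varphi^2$.

This equality fails whenever $G$ is symmetric and $\varphi$ is regular with $\varphi(1-u)=-\varphi(u)$. Indeed, up to additive constants,

$$\zeta_t=\int_0^{\eta_t}\varphi(G(x))\,dx,\qquad-\chi_t=\int_0^{\eta_t}x\,d\varphi(G(x)).$$

Both are nondecreasing functions of $|\eta_t|$, so their covariance is nonnegative. Hence $\sigma_\varphi^2\ge\nu_\varphi^2+\operatorname{Var}\chi_t>\nu_\varphi^2$. For $r=1$, the vdW score and normal errors, the variance of the scale component is overstated by a factor of four.

## 4 Extension to the GJR model

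The model of Glosten et al. (1993) replaces $\alpha_{0i}$ in (1.1) by $\alpha_{0i}+\gamma_{0i}1(X_{t-i}<0)$, with $\gamma_{0i}>0$. LM study it by simulation only. Let $S_c$ and $s(\theta)$ treat $\gamma$ in the same way as $\alpha$.

**Corollary 4.1.** *Proposition 2.1 and Theorems 2.1–2.3 and 3.1 hold for the GJR model under the same assumptions.*

*Proof.* The proofs use the form of $v_t$ only through (2.1) and Facts 1 and 2 below. Here $v_t=c_0+\sum_j\{c_j+c_j^-1(X_{t-j}<0)\}X_{t-j}^2$, where $c_j^-$ is $c_j$ with $\gamma$ in place of $\alpha$. So (2.1) holds, and the proof of the two facts is unchanged. ∎

## 5 Conclusion

For regular scores, the finiteness of $\sigma_\varphi^2$ and $\rho$ is exactly what the asymptotic linearity of the rank-based central sequence requires. These conditions also give asymptotic normality and a valid bootstrap. The converse concerns the central sequence. We have not determined the behaviour of the estimators when one of the two integrals diverges.

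# APPENDIX

## A Proofs of Proposition 2.1 and Theorems 2.1–2.3 and 3.1

We begin with five facts. The first two are versions of standard GARCH bounds (Berkes et al., 2003). They hold uniformly on a compact neighbourhood of $\theta_\varphi$ in $\Theta$.

**Fact 1.** The suprema of the derivatives of $\log v_t(\theta)$ of orders one to three have moments of all orders.

**Fact 2.** For some $\varrho<1$ and some finite random variable $\Xi$,
$$|\log\hat v_t(\theta)-\log v_t(\theta)|+\|\hat w_t(\theta)-w_t(\theta)\|\le\Xi\varrho^t.$$

To verify them, note that $c_j\le C\varrho_1^j$ for some $\varrho_1<1$. For $j\ge1$, $c_j$ is a polynomial of degree at most $j$ with nonnegative coefficients. Its derivatives up to order three are therefore at most $Cj^3c_j$. Since $x/(1+x)\le x^a$ for $a\in(0,1]$, the corresponding derivatives of $v_t$, divided by $v_t$, are at most $C+C\sum_jj^3\varrho_1^{aj}|X_{t-j}|^{2a}$. Taking $a$ small gives Fact 1. Fact 2 follows from the geometric decay of the omitted coefficients, the positive lower bound on $\hat v_t$, and Fact 1.

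**Fact 3.** The order statistics of the $U_t$ satisfy $\max_i|\log(nU_{(i)}/i)|=O_P(1)$, and so do those of the $1-U_t$ (Shorack and Wellner, 1986, Chapter 10).

**Fact 4.** Let $\varphi$ be regular. Then (2.3) gives $\dot\varphi(u)\le C/\{u(1-u)\}$, so $\varphi$ grows at most logarithmically. Iterating (2.3), for any $\lambda>1$ and $u_1<1$ we obtain

$$u\dot\varphi(u)\le Cv\dot\varphi(v)\qquad(u,v\le u_1,\ u\le\lambda v).\tag{A.1}$$

By the Cauchy–Schwarz inequality, for every Borel set $\mathcal B$,

$$\int_{\mathcal B}\sqrt{u(1-u)}\,|Q|\,d\varphi\le C\Big\{\int_{\mathcal B}Q^2(1+\varphi^2)\,du\Big\}^{1/2}\Big\{\int_{\mathcal B}\frac{d\varphi}{1+\varphi^2}\Big\}^{1/2}.\tag{A.2}$$

The last integral is at most $\pi$, so the left side is finite under (A2)(a). It is also finite under (A2)(b), because $E\eta_t^2<\infty$ makes the integrand bounded. Minkowski's inequality then gives $E\chi_t^2<\infty$.

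**Fact 5.** Under (A4), for any constants $x_t$,
$$\operatorname{Var}\Big(\sum_tW_tx_t\Big)=\frac n{n-1}\operatorname{Var}(W_1)\sum_t(x_t-\bar x)^2.$$
Now let $\{x_t\}$ be a square-integrable stationary ergodic sequence of vectors, independent of the weights. Then $n^{-1}\sum_tW_tx_t\to Ex_1$ in probability. Also, given almost every path, $n^{-1/2}\sum_t(W_t-1)x_t$ converges in law to $\mathcal N(0,\varsigma^2\operatorname{Var}x_1)$. This is the central limit theorem for exchangeable weights (Præstgaard and Wellner, 1993, Lemma 4.6). It applies because the sample covariance of the $x_t$ converges and $\max_t\|x_t\|^2/n\to0$ almost surely.

**Idea of the proof.** We write the score as a mixture of unit jumps. A jump at level $u$ only records which residuals are among the smallest $nu$. At a fixed level, differentiability of $G$ at one point gives the expansion. The difficulty is to integrate over levels, since $d\varphi$ may have infinite mass and $g$ is arbitrary. Lemma A.3 bounds the contribution of each level by a maximal function, and Lemma A.2 shows that this function is integrable when $\rho<\infty$.

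### A.1 An expansion for perturbed ranks

Let $\{\mathcal F_{nt}\}$ be a filtration such that $\eta_t$ is $\mathcal F_{nt}$-measurable and independent of $\mathcal F_{n,t-1}$. Let the scalars $a_t,A_t$ and the vectors $z_t$ be $\mathcal F_{n,t-1}$-measurable; they may depend on $n$. Let $\delta_t(b)$ be arbitrary random functions. Assume that

$$\max(1,|a_t|,\|z_t\|)\le A_t,\qquad\frac1n\sum_tA_t^4=O_P(1),\qquad\max_t|\sqrt n\,\delta_t(b)-z_t'b|=u_P(1).$$

Let $R_t(b)$ be the rank of $\tilde e_t(b)=\eta_t\exp\{-\delta_t(b)\}$. Put $\psi_t(b)=\eta_t\varphi(R_t(b)/(n+1))$ and $\bar a=n^{-1}\sum_ta_t$.

**Theorem A.1.** *Under (A1)(ii) and (A2), for every $B<\infty$,*

$$\sup_{\|b\|\le B}n^{-1/2}\sum_tA_t|\psi_t(b)-\psi_t|=O_P(1),\tag{A.3}$$

$$n^{-1/2}\sum_ta_t\{\psi_t(b)-\psi_t\}=\bar a\,n^{-1/2}\sum_t\chi_t-\frac\rho n\sum_t(a_t-\bar a)z_t'b+u_P(1).\tag{A.4}$$

The proof uses two reductions and three lemmas.

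*Localization.* Multiply $A_t$ by $B+1$. From the first $t$ at which $\sum_{j\le t}A_j^4$ exceeds a large multiple of $n$, replace $(A_t,a_t,z_t,\delta_t)$ by $(1,0,0,0)$. This preserves the measurability assumptions and changes nothing outside an event of small probability. After also altering $\delta_t$ on an event of vanishing probability, we may assume that, for a constant $K$,

$$\sum_tA_t^4\le Kn,\qquad\sup_{\|b\|\le B}|\delta_t(b)|\le d_t:=A_t/\sqrt n .\tag{A.5}$$

Then $\max_td_t\le(K/n)^{1/4}$. We take $n$ large enough that this is at most $1/2$. Suprema over $b$ below refer to $\|b\|\le B$.

*Decomposition into levels.* Let $k=k(u)=\lceil(n+1)u\rceil-1$ and

$$I_t(u,b)=1(R_t(b)\le k)-1(U_t\le u).$$

With $x^\pm=\max(\pm x,0)$, we have almost surely

$$\psi_t(b)-\psi_t=\int(\eta_t^--\eta_t^+)I_t(u,b)\,d\varphi(u).$$

It suffices to treat the part with $\eta_t^-$. We shall use only that $(n+1)u-1\le k\le(n+1)u$. The other part then follows by replacing $\eta_t$, $u$, $k$ and $R_t(b)$ with $-\eta_t$, $1-u$, $n-k$ and $n+1-R_t(b)$.

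Define $\mathbb B_n(u)=n^{-1/2}\sum_t\{1(U_t\le u)-u\}$ and

$$T_n(u,b)=n^{-1/2}\sum_ta_t\eta_t^-I_t(u,b),\qquad Y_n(u)=\sup_bn^{-1/2}\sum_tA_t\eta_t^-|I_t(u,b)|,$$

$$L_n(u,b)=-\bar a\,Q^-(u)\mathbb B_n(u)-Q^-(u)^2g(Q(u))\,\frac1n\sum_t(a_t-\bar a)z_t'b .$$

We must show that

$$\int Y_n\,d\varphi=O_P(1),\qquad\int\sup_b|T_n-L_n|\,d\varphi=o_P(1).\tag{A.6}$$

Let $u_0=G(0)$ and $u_1=(1+u_0)/2$. For $x<0$ put

$$M(x)=\sup_{0<|y|\le1}\frac{|\sqrt{G(xe^y)}-\sqrt{G(x)}|}{|y|},\qquad D(x)=|x|\sqrt{G(x)}\,M(x),$$

and put $M=D=0$ on $[0,\infty)$.

**Lemma A.2.** *If $\varphi$ is regular, $G$ has a density and $\rho<\infty$, then $V=D(\eta_1)\dot\varphi(U_1)$ satisfies $EV\le C\rho$. Under (A2)(b), $D$ is bounded and $D(x)\to0$ as $x\to0$.*

*Proof.* The inequality $\sqrt u\,|\sqrt v-\sqrt u|\le|v-u|$ gives $D(x)\le e\sup_{|y|\le1}(xe^y)^2g(xe^y)$. This proves the second statement.

For the first, let $H(z)=G(-e^{-z})$ and

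$$\phi(z)=\dot H(z)\{e^{-z}\dot\varphi(H(z))\}^{1/2},$$

with $\phi=0$ where $H=0$. A change of variable gives $\int\phi^2\le\rho$.

Fix $z$ with $H(z)>0$, and let $|y|\le1$. Replacing $H(z+y)$ by $\max\{H(z+y),H(z)/4\}$ reduces $|\sqrt{H(z+y)}-\sqrt{H(z)}|$ by a factor of at most two. Hence

$$|\sqrt{H(z+y)}-\sqrt{H(z)}|\le\Big|\int_z^{z+y}\frac{\dot H(v)}{\sqrt{H(v)}}\,1\{H(v)\ge H(z)/4\}\,dv\Big|.$$

By (A.1), the integrand multiplied by $\{e^{-z}H(z)\dot\varphi(H(z))\}^{1/2}$ is at most $C\phi(v)$. Therefore

$$\{e^{-z}H(z)\dot\varphi(H(z))\}^{1/2}M(-e^{-z})\le C\phi^*(z),$$

where $\phi^*$ is the Hardy–Littlewood maximal function of $\phi$. The left side, multiplied by $\phi(z)$, integrates to $EV$. The maximal inequality $\|\phi^*\|_2\le C\|\phi\|_2$ now gives $EV\le C\int\phi^*\phi\le C\rho$. ∎

For $u\le u_1$ and $\lambda>1$, let $\iota(x)=1(u/\lambda\le G(x)\le\lambda u)$. If $k\ge1$, let $\mathcal G_n(u,\lambda)$ be the event $\{\iota(\eta_{(k)})=\iota(\eta_{(k+1)})=1\}$. If $k=0$, let it be the event $\{U_{(1)}\ge u/\lambda\}$.

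**Lemma A.3.** *Let $G$ be continuous and let (A.5) hold. For large $n$ and all $u\le u_1$,*

$$E[Y_n(u);\mathcal G_n(u,\lambda)]\le C\sqrt u\,Q^-(u/\lambda)+C\sqrt\lambda\sum_{i=k}^{k+1}E\{D(\eta_{(i)})\iota(\eta_{(i)})\}.$$

*The sum is omitted when $k=0$, and $C$ depends only on $K$.*

*Proof.* If $k=0$, then $u\le1/n$. On the event in question, $Y_n(u)\le n^{-1/2}Q^-(u/\lambda)\sum_tA_t1(U_t\le u)$. The mean of this bound is at most $K\sqrt u\,Q^-(u/\lambda)$.

Now let $k\ge1$, and let $x_t$ be the $k$-th smallest of $\{\eta_j:j\ne t\}$. Then $x_t\in\{\eta_{(k)},\eta_{(k+1)}\}$, and $\eta_t$ is independent of $(A_t,x_t)$. The indices of the $k$ smallest errors form the set $\mathcal A=\{t:\eta_t<x_t\}$. With $\mathcal A_b=\{t:R_t(b)\le k\}$,

$$|I_t(u,b)|\le|1(\eta_t<x_t)-1(U_t\le u)|+1(t\in\mathcal A\triangle\mathcal A_b).\tag{A.7}$$

On $\mathcal G_n(u,\lambda)$ we may insert the factor $\iota(x_t)$ in every summand.

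*First term of (A.7).* It vanishes unless $U_t$ lies between $u$ and $G(x_t)$. Conditioning on $(A_t,x_t)$, we see that its contribution to the expectation is at most

$$n^{-1/2}Q^-(u/\lambda)\,E\sum_tA_t|G(x_t)-u|\le K\sqrt n\,Q^-(u/\lambda)\sum_{i=k}^{k+1}E|U_{(i)}-u| .$$

The mean and variance of the beta distribution give $E|U_{(i)}-u|\le C\sqrt{u/n}$. This yields the first term of the asserted bound.

*Second term of (A.7).* The sets $\mathcal A\setminus\mathcal A_b$ and $\mathcal A_b\setminus\mathcal A$ have the same size, which is at most $k$. Match them in pairs $(i,j)$. Each pair satisfies

$$\eta_i\le\eta_{(k)}<\eta_{(k+1)}\le\eta_j,\qquad\tilde e_i(b)\ge\tilde e_j(b).$$

So $\eta_i$ and $\eta_j$ have the same sign, and $|\log(\eta_i/\eta_j)|\le d_i+d_j$.

From each pair select a member $t$ with the larger value of $A_t$. Since $x_t\in[\eta_i,\eta_j]$,

$$\eta_t\in N_t:=\{x_te^y:|y|\le2d_t\},\qquad A_i\eta_i^-+A_j\eta_j^-\le2eA_tx_t^- .\tag{A.8}$$

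Split the selected indices according to whether $\sqrt kA_t\le M(x_t)$. This gives

$$\sum_{t\in\mathcal A\triangle\mathcal A_b}A_t\eta_t^-\le2e\sqrt k\sum_{i=k}^{k+1}\eta_{(i)}^-M(\eta_{(i)})+2e\sum_tA_tx_t^-\,1\{\eta_t\in N_t,\ M(x_t)<\sqrt kA_t\}.$$

The right side does not depend on $b$.

If $\iota(x)=1$, then $k\le2nu\le2n\lambda G(x)$. On $\mathcal G_n(u,\lambda)$, the first term on the right is therefore at most $C\sqrt{n\lambda}\sum_iD(\eta_{(i)})\iota(\eta_{(i)})$.

For the second term, suppose that $x_t<0$, $\iota(x_t)=1$ and $M(x_t)<\sqrt kA_t$. Then $d_tM(x_t)\le A_t^2\sqrt{2\lambda G(x_t)}$. By the definition of $M$,

$$P(\eta_t\in N_t\mid A_t,x_t)\le8d_tM(x_t)\{\sqrt{G(x_t)}+d_tM(x_t)\}\le C\sqrt{\lambda/n}\;A_t^3\sqrt{G(x_t)}\,M(x_t).$$

The $t$-th summand, with the factor $\iota(x_t)$ inserted, thus has conditional mean at most $C\sqrt{\lambda/n}\,A_t^4D(x_t)\iota(x_t)$. By (A.5), these bounds sum to at most $CK\sqrt{n\lambda}\sum_iD(\eta_{(i)})\iota(\eta_{(i)})$. Taking expectations and dividing by $\sqrt n$ completes the proof. ∎

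Let $\mathcal G_n(\lambda)$ be the event that $\mathcal G_n(u,\lambda)$ holds for all $u\le u_1$ and that at most $nu_1-1$ errors are negative. By Fact 3,
$$\lim_{\lambda\to\infty}\liminf_nP(\mathcal G_n(\lambda))=1.$$
On this event, $Y_n(u)=0$ for $u>u_1$.

We now integrate Lemma A.3. For every Borel set $\mathcal B\subset(0,u_1]$ and every $N\ge0$,

$$E\Big[\int_{\mathcal B}Y_n\,d\varphi;\mathcal G_n(\lambda)\Big]\le C\int_{\mathcal B}\sqrt u\,Q^-(u/\lambda)\,d\varphi+C\times\begin{cases}N\operatorname{Leb}(\mathcal B)+E[V;V>N]&\text{in case (a)},\\ \int_{\mathcal B}d\varphi&\text{in case (b)},\end{cases}\tag{A.9}$$

where $C$ may now depend on $\lambda$.

Case (b) follows from the boundedness of $D$. In case (a), (A.1) gives $\dot\varphi(u)\le C\dot\varphi(U_{(i)})$ whenever $D(\eta_{(i)})\iota(\eta_{(i)})\ne0$. Split $D(\eta_{(i)})\dot\varphi(U_{(i)})$ at the level $N$. The part below $N$ contributes at most $CN\operatorname{Leb}(\mathcal B)$. For the part above $N$, each $i$ equals $k(u)$ or $k(u)+1$ on a set of length at most $2/n$. Summing over the order statistics is the same as summing over the sample, so this part contributes at most $CE[V;V>N]$.

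The derivation of (A.9) has not used $\sigma_\varphi^2<\infty$. Under (A2), the first integral in (A.9) is finite. In case (b) its integrand is bounded. In case (a), use (A.1), the substitution $v=u/\lambda$, and (A.2).

The next lemma is proved by a martingale and bracketing argument of the kind used by Koul and Ossiander (1994).

**Lemma A.4.** *Let $u<u_0$, and suppose that $G$ has derivative $g(x)\in(0,\infty)$ at $x=Q(u)$. Then $\sup_b|T_n(u,b)-L_n(u,b)|=o_P(1)$.*

*Proof.* Put $g_u=|x|g(x)$. Let $\xi_t=\sqrt n\log(x/\eta_t)$ if $\eta_t<0$, and $\xi_t=\infty$ otherwise. The negative residuals are ordered in the same way as the numbers $\xi_t+\sqrt n\delta_t(b)$. Also $\{U_t\le u\}=\{\xi_t\le0\}$ almost surely, and

$$P(\xi_t\le y)=u+\{g_u+o(1)\}\,y/\sqrt n\quad\text{uniformly for }|y|\le Cn^{1/4}.$$

Let $\kappa_t$ and $y_t$ be $\mathcal F_{n,t-1}$-measurable and bounded in modulus by $CA_t$. Then

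$$n^{-1/2}\sum_t\kappa_t\{1(\xi_t\le y_t)-1(\xi_t\le0)\}=\frac{g_u}n\sum_t\kappa_ty_t+o_P(1).\tag{A.10}$$

Indeed, the compensator has this form, and the martingale part has variance at most $Cn^{-3/2}E\sum_tA_t^3\to0$.

Cover a bounded set of values of $(y,b)$ by finitely many balls of radius $\varepsilon$. With probability tending to one, on the ball centred at $(y_0,b_0)$ each $y-\sqrt n\delta_t(b)$ lies between $y_0-z_t'b_0\pm3\varepsilon A_t$. Apply (A.10) to these bounds, separately for $\kappa_t^+$ and $\kappa_t^-$, and let $\varepsilon\to0$. We obtain, uniformly on bounded sets,

$$n^{-1/2}\sum_t\kappa_t\{1(\xi_t+\sqrt n\delta_t(b)\le y)-1(\xi_t\le0)\}=\frac{g_u}n\sum_t\kappa_t(y-z_t'b)+o_P(1).\tag{A.11}$$

Let $\bar y(b)=n^{-1}\sum_tz_t'b-\mathbb B_n(u)/g_u$, which is $O_P(1)$ uniformly in $b$. By (A.11) with $\kappa_t=1$, the set $\{t:\xi_t+\sqrt n\delta_t(b)\le y\}$ has
$$k+\sqrt n\,\{g_u(y-\bar y(b))+o_P(1)\}$$
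elements. Hence, with probability tending to one and for all $b$, the set $\mathcal A_b$ lies between the two sets obtained with $y=\bar y(b)\pm\varepsilon$.

Applying (A.11) with $\kappa_t=a_t^\pm$ and letting $\varepsilon\to0$ gives

$$n^{-1/2}\sum_ta_tI_t(u,b)=\frac{g_u}n\sum_ta_t\{\bar y(b)-z_t'b\}+u_P(1)=L_n(u,b)/|x|+u_P(1).$$

Finally, on the same event $I_t(u,b)\ne0$ implies $|\xi_t|\le|\bar y(b)|+\varepsilon+A_t$. For these indices $\eta_t^-=|x|+o_P(1)$ uniformly, and by (A.10) their $A_t$ sum to $O_P(\sqrt n)$. So $\eta_t^-$ may be replaced by $|x|$ in $T_n$. ∎

**Proof of Theorem A.1.** The first part of (A.6) follows from (A.9).

For the second part, let $L$ be a positive integer. Let $\mathcal E_L$ be the set of $u\in[1/L,u_0)$ such that $\dot G(Q(u))=g(Q(u))$ and

$$|y|/L\le|G(Q(u)e^y)-u|\le L|y|\qquad\text{for all }|y|\le1/L .$$

We divide $(0,1)$ into four parts.

*The set $\mathcal E_L$.* Work on the event $\{\sup_v|\mathbb B_n(v)|\le N\}$, whose probability is close to one for large $N$. For $u\in\mathcal E_L$ and large $n$, both $\eta_{(k)}$ and $\eta_{(k+1)}$ are then within a factor $\exp(\pm C/\sqrt n)$ of $Q(u)$. By (A.7) and (A.8),

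$$Y_n(u)\le Cn^{-1/2}\sum_tA_t1(|\xi_t|\le CA_t),$$

where $\xi_t$ is as in Lemma A.4 and $C$ depends on neither $u$ nor $n$.

The right side has a bounded compensator and a martingale part of variance $O(n^{-1/2})$. Thus, on this event, $\sup_b|T_n-L_n|$ is bounded in $L^2$, uniformly in $u\in\mathcal E_L$ and large $n$. By Lemma A.4 its mean on the event tends to zero for each $u$. Since $\mathcal E_L$ has finite $d\varphi$-measure, the integral over $\mathcal E_L$ is $o_P(1)$.

*The interval $[u_0+1/L,1)$.* With probability tending to one, $T_n=L_n=0$ throughout this interval.

*The point $u_0$.* It can carry mass only in case (b), where $L_n(u_0,b)=0$. For each $\lambda>1$ we have $P(\mathcal G_n(u_0,\lambda))\to1$. By Lemma A.2, the bound of Lemma A.3 is at most $CQ^-(u_0/\lambda)+o(1)$. Letting $\lambda\downarrow1$ gives $Y_n(u_0)=o_P(1)$.

*The remaining set $\mathcal B_L$.* As $L\to\infty$, these sets decrease to a $d\varphi$-null set. In case (b) the limit is empty. In case (a) the claim follows from Lebesgue's differentiation theorem, since $0<g<\infty$ holds $G$-almost everywhere.

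By (A.9), $E[\int_{\mathcal B_L}Y_n\,d\varphi;\mathcal G_n(\lambda)]\to0$ as $L\to\infty$, uniformly in large $n$. The same is true for $L_n$, because

$$E\sup_b|L_n(u,b)|\le C\{\sqrt u\,Q^-(u)+Q^-(u)^2g(Q(u))\}$$

and the right side is $d\varphi$-integrable. This proves (A.6). ∎

### A.2 Passage to GARCH residuals

From now on, either $W_t\equiv1$ or (A4) holds. Let $\mathcal F_{nt}$ be generated by all the weights and by $\{\epsilon_j:j\le t\}$. Put

$$\theta_b=\theta_\varphi+n^{-1/2}b,\qquad z_t=rw_t/2,\qquad n_0=\lceil\log^2n\rceil.$$

Define $\delta_t(b)=z_t'b/\sqrt n$ for $t\le n_0$, and $\delta_t(b)=\frac r2\log\{\hat v_t(\theta_b)/v_t(\theta_\varphi)\}$ for $t>n_0$. Then $\tilde e_t(b)=e_t(\theta_b)$ for $t>n_0$.

By Facts 1 and 2, there is a stationary sequence $\Lambda_t$, with all moments finite and with $\Lambda_t$ measurable with respect to the past, for which the following holds. With probability tending to one, for all $\|b\|\le B$,

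$$\begin{aligned}|\delta_t(b)-n^{-1/2}z_t'b|+|e^{-\delta_t(b)}-1+n^{-1/2}z_t'b|&\le\Lambda_t/n&&(1\le t\le n),\\ \|\hat w_t(\theta_b)-w_t-n^{-1/2}\dot w_tb\|&\le\Lambda_t/n&&(n_0<t\le n).\end{aligned}\tag{A.12}$$

**Lemma A.5.** *Under (A1), for a regular or bounded score,*

$$\hat{\mathbf R}_n^*(\theta_b)=n^{-1/2}\sum_tW_tw_t\{1-\psi_t(b)\}+\frac1n\sum_tW_t\big[\dot w_t\{1-\psi_t(b)\}+w_tz_t'\psi_t(b)\big]b+u_P(1).$$

*Proof.* All bounds below are uniform in $b$. The maxima over $t$ of $W_t$, $\Lambda_t$, $\|w_t\|$, $\|\dot w_t\|$ and $\|\hat w_t(\theta_b)\|$ are $O_P(n^\varepsilon)$ for every $\varepsilon>0$. The scores $\varphi(i/(n+1))$ are $O(\log n)$. Also
$$\max_{t\le n_0}(|e_t(\theta_b)|+|\tilde e_t(b)|)=O_P(n_0).$$
So the summands with $t\le n_0$ are negligible.

Replace $e_t(\theta_b)$ by $\tilde e_t(b)$ for $t\le n_0$, one index at a time. Each replacement shifts by one the ranks of the residuals that lie between the old and the new value. These residuals are $O_P(n_0)$, and by telescoping their scores change by $O(\log n)$ in total. The overall effect on $\hat{\mathbf R}_n^*$ is $O_P(n^{-1/2+\varepsilon}n_0^2\log n)$.

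Now insert (A.12). The remainder is $O_P(n^{-3/2+\varepsilon})\sum_t(1+|\eta_t|)=o_P(1)$. ∎

**Proof of Proposition 2.1.** Apply Theorem A.1 with
$$A_t=(1+W_t)(1+\|w_t\|^2+\|\dot w_t\|)$$
and with $a_t$ a coordinate of $W_tw_t$.

By (A.3), we may replace $\psi_t(b)$ by $\psi_t$ in the second sum of Lemma A.5. That sum then tends to $\frac r2Jb$, by the ergodic theorem and Fact 5. Applying (A.4) to the first sum gives

$$\hat{\mathbf R}_n^*(\theta_b)=-n^{-1/2}\sum_t\{W_tw_t(\psi_t-1)+m\chi_t\}+\Gamma b+u_P(1).\tag{A.13}$$

The case $W_t\equiv1$ is (2.4). ∎

**Proof of Theorem 2.1.** Since $\ell_n(S_c\theta)=c^{-r/2}\ell_n(\theta)$, rescaling $\tilde\theta_n$ does not change $\bar\theta_n$. We may therefore assume that $c=c_\varphi$ in (A3). By (2.1) and (2.4),

$$\sqrt n\{1-\ell_n(\tilde\theta_n)\}=s(\tilde\theta_n)'\hat{\mathbf R}_n(\tilde\theta_n)=O_P(1).$$

Hence $\bar\theta_n=\theta_\varphi+O_P(n^{-1/2})$. Facts 1 and 2 then give $\hat J\to J$ and $\hat m\to m$ in probability.

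Next, $b_1'(J-mm')b_1=\operatorname{Var}(b_1'w_t)>0$. Indeed, if $b_1'w_t$ were a constant $c$, then $(b_1-cs)'w_t=0$. Nonsingularity of $J$ would force $b_1=cs$, which is impossible because $\alpha_{01}>0$. By (2.4), $\hat\rho\to\rho$ and $\hat\Gamma\to\Gamma$ in probability, and $\Gamma$ is positive definite.

It follows from (2.4) and (2.5) that $\hat\theta_{n\varphi}=\theta_\varphi+O_P(n^{-1/2})$ and $\hat{\mathbf R}_n(\hat\theta_{n\varphi})=o_P(1)$. For any sequence $\theta_n$ with these two properties, (2.4) gives

$$\sqrt n(\theta_n-\theta_\varphi)=\Gamma^{-1}n^{-1/2}\sum_t\{(w_t-m)(\psi_t-1)+m\zeta_t\}+o_P(1).$$

Direct multiplication shows that

$$\Gamma h_t=\tfrac r2(1+\rho)(w_t-m),\qquad\Gamma s=\tfrac r2m .\tag{A.14}$$

This proves (2.6). Its summands are square-integrable, stationary, ergodic martingale differences. Their two parts are uncorrelated because $Eh_t=0$. The martingale central limit theorem gives the limit $\mathcal N(0,\Omega)$. ∎

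**Proof of Theorem 2.2.** Proposition 2.1 and the martingale central limit theorem show that (i) implies (ii), and (ii) clearly implies (iii). Assume (iii).

We have $n^{-1}\sum_i\varphi(i/(n+1))^2=O(1)$ and $E\eta_t^2<\infty$. By the Cauchy–Schwarz inequality, the second sum in Lemma A.5, with $W_t\equiv1$, is $O_P(1)$. Hence

$$n^{-1/2}\sum_tw_t\{1-\psi_t(b)\}=O_P(1)\qquad\text{for }b=0,\ \pm b_1 .\tag{A.15}$$

*Step 1: $G$ has a density and $\rho<\infty$.* Put $\gamma_t=z_t'b_1$ and $\Delta_t=\tilde e_t(b_1)-\tilde e_t(-b_1)$. By (A.12), $|\Delta_t+2n^{-1/2}\gamma_t\eta_t|\le2\Lambda_t|\eta_t|/n$. So (A.15) and the Cauchy–Schwarz inequality give

$$\Sigma_n:=\sum_t\Delta_t\Big\{\varphi\Big(\frac{R_t(b_1)}{n+1}\Big)-\varphi\Big(\frac{R_t(-b_1)}{n+1}\Big)\Big\}=O_P(1).$$

We bound $\Sigma_n$ from below, using the monotonicity that underlies the dispersion function of Jaeckel (1972). Pass from the ordering at $-b_1$ to the ordering at $b_1$ by adjacent transpositions, exchanging each inverted pair exactly once. When $i$ moves above $j$ we have $\Delta_i\ge\Delta_j$. Therefore

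$$\Sigma_n=\sum_{\{i,j\}\text{ inverted}}|\Delta_i-\Delta_j|\Big\{\varphi\Big(\frac{k_{ij}+1}{n+1}\Big)-\varphi\Big(\frac{k_{ij}}{n+1}\Big)\Big\},\tag{A.16}$$

where $k_{ij}$ is the position at which the exchange occurs. Only errors whose ratio is $1+o_P(1)$ can be inverted. By the Glivenko–Cantelli theorem and the continuity of $G$, it follows that $k_{ij}/n=G(\eta_i)+o_P(1)$ uniformly.

As shown in the previous proof, $\gamma_t$ is not constant. So there are $\bar\gamma\in\mathbb R$ and $\kappa,p_0>0$ such that both sets $\mathcal T^\pm=\{t:\pm(\gamma_t-\bar\gamma)\ge\kappa\}$ have at least $p_0n$ elements, with probability tending to one.

Partition each half-line into cells of logarithmic length $\kappa_n=\kappa/\sqrt n$. Take $L$ so large that

$$\mathcal K_L=\{x:1/L\le|x|\le L,\ 1/L\le G(x)\le1-1/L\}$$

has positive probability. For each cell $\mathcal C$ that meets $\mathcal K_L$, choose $x_{\mathcal C}\in\mathcal C\cap\mathcal K_L$ and put

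$$\pi_{\mathcal C}=P(\eta_t\in\mathcal C),\qquad\varpi_{\mathcal C}=|x_{\mathcal C}|\dot\varphi(G(x_{\mathcal C})),\qquad N_{\mathcal C}^\pm=\#\{t\in\mathcal T^\pm:\eta_t\in\mathcal C\}.$$

Suppose that $i\in\mathcal T^+$, $j\in\mathcal T^-$ and $\eta_i,\eta_j\in\mathcal C$. Then $|\log(\eta_i/\eta_j)|\le\kappa_n$, while $(\gamma_i-\gamma_j)/\sqrt n\ge2\kappa_n$. By (A.12), the numbers $\log\{\tilde e_i(\pm b_1)/\tilde e_j(\pm b_1)\}$ have opposite signs and moduli at least $(1-o_P(1))\kappa_n$.

Thus, with probability tending to one, every such pair is inverted and has $|\Delta_i-\Delta_j|\ge|x_{\mathcal C}|\kappa_n$. By (A.16),

$$\Sigma_n\ge\frac{\kappa_n}{2n}\sum_{\mathcal C}\varpi_{\mathcal C}N_{\mathcal C}^+N_{\mathcal C}^- .$$

Since $\gamma_t$ depends only on the past, martingale orthogonality gives $E\sum_{\mathcal C}(N_{\mathcal C}^\pm-|\mathcal T^\pm|\pi_{\mathcal C})^2\le n$. There are $O(\sqrt n)$ cells, so $n^2\sum_{\mathcal C}\pi_{\mathcal C}^2$ is at least of order $n^{3/2}$. The $\varpi_{\mathcal C}$ are bounded away from zero and infinity. By the Cauchy–Schwarz inequality, we may therefore replace $N_{\mathcal C}^\pm$ by $|\mathcal T^\pm|\pi_{\mathcal C}$ in the last sum, with relative error $o_P(1)$. With probability tending to one,

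$$\Sigma_n\ge\frac{p_0^2\kappa^2}4\sum_{\mathcal C}\frac{\varpi_{\mathcal C}\pi_{\mathcal C}^2}{\kappa_n}.$$

Let $g_n$ be the histogram density equal to $\pi_{\mathcal C}/\operatorname{Leb}(\mathcal C)$ on each cell. We have $\operatorname{Leb}(\mathcal C)\sim|x_{\mathcal C}|\kappa_n$ and $\Sigma_n=O_P(1)$. Hence

$$\limsup_n\int_{\mathcal K_L}x^2\dot\varphi(G(x))g_n(x)^2dx\le C_0,$$

where $C_0$ does not depend on $L$.

The set $\mathcal K_L$ is a union of at most two compact intervals. On it, $g_n$ is bounded in $L^2$ and $g_n\,dx$ converges weakly to $dG$. So $G$ has a density $g$ there. By weak lower semicontinuity, $\int_{\mathcal K_L}x^2\dot\varphi(G)g^2\,dx\le C_0$. The sets $\mathcal K_L$ increase to a set of probability one. Therefore $G$ has a density and $\rho\le C_0$.

*Step 2: $\sigma_\varphi^2<\infty$.* Suppose instead that $\mu_n^2:=\int_{1/n}^{1-1/n}Q^2\varphi^2du\to\infty$.

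By Step 1, (A.9) is available. On $\mathcal G_n(\lambda)$ we have $Y_n(u)=0$ for $u<1/(2\lambda n)$. Use (A.9) with $\mathcal B=[1/(2\lambda n),u_1]$, apply (A.1) and substitute $v=u/\lambda$. The range $v<1/n$ contributes $O(1)$, because $\sqrt v\,Q^-(v)$ and $v\dot\varphi(v)$ are bounded there. Treating the positive errors in the same way, we obtain

$$n^{-1/2}\sum_t|\psi_t(0)-\psi_t|=O_P\Big(1+\int_{1/n}^{1-1/n}\sqrt{u(1-u)}\,|Q|\,d\varphi\Big)=o_P(\mu_n).$$

For the last equality, apply (A.2) outside $[\varepsilon,1-\varepsilon]$ and let $\varepsilon\to0$.

Multiplying (A.15) by $s'$ now shows that $\sum_t(\psi_t-1)=o_P(\sqrt n\mu_n)$. By the degenerate convergence criterion for independent summands (Loève, 1977), this implies

$$nP(|\psi_1|>\sqrt n\mu_n)\to0,\qquad\mu_n^{-2}\operatorname{Var}\{\psi_11(|\psi_1|\le\sqrt n\mu_n)\}\to0 .$$

An end of $(0,1)$ at which $\varphi$ is bounded contributes $O(1)$ to $\mu_n^2$. Near an end at which $\varphi$ is unbounded, $|Q\varphi|$ is monotone. The first limit then shows that, for large $n$, the truncation removes no part of $[1/n,1-1/n]$ near that end. The truncated variance is therefore at least $\mu_n^2-O(1)$, which contradicts the second limit. ∎

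**Proof of Theorem 2.3.** For $t>n_0$ we have $c_\varphi X_t^2/\hat v_t(\theta_b)=\epsilon_t^2\exp\{-2\delta_t(b)/r\}$. By (A.12) and the ergodic theorem, with $W_t\equiv1$,

$$n^{-1/2}\sum_tW_t\Big\{\frac{c_\varphi X_t^2}{\hat v_t(\theta_b)}-1\Big\}=n^{-1/2}\sum_tW_t(\epsilon_t^2-1)-m'b+u_P(1).\tag{A.17}$$

By Fact 5, this also holds under (A4) when $E\epsilon_t^4<\infty$.

Let $\hat b=\sqrt n(\hat\theta_{n\varphi}-\theta_\varphi)$. Since $S_c\theta=\theta+(c-1)s(\theta)$, (A.17) gives

$$S_{c_\varphi}\sqrt n(\hat\theta_n-\theta_0)=\hat b-sm'\hat b+s\,n^{-1/2}\sum_t(\epsilon_t^2-1)+o_P(1).$$

Insert (2.6) and use $m'h_t=0$ and $m's=1$. This proves (2.7).

The normalized sum of the terms in $h_t$ is $O_P(1)$. By the central limit theorem and its converse, $n^{-1/2}\sum_t(\epsilon_t^2-1)$ is $O_P(1)$ if and only if $E\epsilon_t^4<\infty$. In that case the martingale central limit theorem applies. The form of $\Omega_0$ follows from $w_t=S_{1/c_\varphi}w_t(\theta_0)$ and $s=S_{c_\varphi}s_0$. ∎

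**Proof of Theorem 3.1.** Remainders that are $o_P(1)$ under the joint law are also conditionally negligible in probability, by Markov's inequality.

(i) Subtract (2.4) from (A.13), and use $\hat{\mathbf R}_n(\hat\theta_{n\varphi})=o_P(1)$ and (A.14). This gives

$$\sqrt n(\hat\theta_{n\varphi}^*-\hat\theta_{n\varphi})=\frac2{r\sqrt n}\sum_t(W_t-1)(\psi_t-1)\Big\{\frac{h_t}{1+\rho}+s\Big\}+o_P(1).\tag{A.18}$$

Fact 5 yields the stated limit.

(ii) It suffices to show that $n^{-1/2}\sum_t(W_t-1)(\hat\chi_t-\chi_t)=o_P(1)$. Indeed, (A.18) then gives the expansion (2.6) with each summand multiplied by $W_t-1$, and Fact 5 applies.

Put $\hat U_t=\hat R_t/(n+1)$ and $\hat Q(u)=e_{(k(u))}$. Define

$$\Psi(v)=\int_{1/2}^vQ\,d\varphi,\qquad\hat\Psi(v)=\int_{1/2}^v\hat Q\,d\varphi,$$

where the intervals of integration are open on the left and closed on the right. Up to additive terms that do not depend on $t$, we have $\chi_t=-\Psi(U_t)$ and $\hat\chi_t=-\hat\Psi(\hat U_t)$. By Fact 5, it is enough to prove

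$$\frac1n\sum_t\{\hat\Psi(\hat U_t)-\Psi(U_t)\}^2=o_P(1).\tag{A.19}$$

By (A.12) and the Glivenko–Cantelli theorem, $\max_{t>n_0}|\hat U_t-U_t|=o_P(1)$. Also $\hat Q\to Q$ in probability at the continuity points of $Q$, which have full $d\varphi$-measure. Since $\hat Q$ is monotone, $\hat\Psi\to\Psi$ in probability, uniformly on compact subsets of $(0,1)$. The function $\Psi$ has at most countably many discontinuities. So, for each $\varepsilon>0$, the proportion of summands in (A.19) that exceed $\varepsilon$ tends to zero in probability.

It remains to check uniform integrability. By monotonicity,

$$|\hat\Psi(i/(n+1))|\le\{|e_{(i)}|+|\hat Q(1/2)|\}\,|\varphi(i/(n+1))-\varphi(1/2)| .$$

The ratios $e_t(\hat\theta_{n\varphi})/\eta_t$ are positive and uniformly $O_P(1)$. Hence $|e_{(i)}|\le O_P(1)|\eta_{(i)}|$ uniformly in $i$. By Facts 3 and 4, or by boundedness of the score, $\max_i|\varphi(i/(n+1))-\varphi(U_{(i)})|=O_P(1)$. Therefore, uniformly in $i$,

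$$|\hat\Psi(i/(n+1))|\le O_P(1)\,(1+|\eta_{(i)}|)(1+|\varphi(U_{(i)})|).$$

Apart from the common factor, these bounds are a rearrangement of i.i.d. square-integrable variables. The $\Psi(U_t)$ are also i.i.d. and square-integrable. This proves (A.19).

(iii) Repeat the proof of Theorem 2.3 with the weighted form of (A.17), subtract (2.7), and use (A.18). The result is that $\sqrt n(\hat\theta_n^*-\hat\theta_n)$ has the expansion (2.7) with each summand multiplied by $W_t-1$. Fact 5 completes the proof. ∎
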